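# Hidden Convexity of the Energy Function under Operational Constraints in Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods certify transient stability under operational constraints by inscribing a sublevel set of a Lyapunov function in a polytope of angle and frequency limits. Once line angles may exceed $\pi/2$, the energy function is no longer convex, and this step has been regarded as intractable. We show that the requirement of being inscribed restores much of the lost structure. On every lossless network, the inscribed set is convex if each angle limit is at most $\pi/2+\frac25(\pi/2-|\varphi^*|)$, where $\varphi^*$ is the equilibrium angle of the line. This is $126^\circ$ for an unloaded line. An explicit function of the energy is then a convex Lyapunov function, however small the damping. For larger limits, up to the whole sector polytope, convexity can fail, but the critical level still has a fully polynomial-time approximation scheme. In contrast, minimizing the energy over one prescribed face of the polytope is NP-hard.

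**Index Terms.** Power systems, transient stability, Lyapunov methods, convexity, computational complexity.

## I. Introduction

A grid operator has to screen many contingencies, checking both that the machines resynchronize and that no relay is triggered on the way. Direct methods reduce this to a comparison. One evaluates a Lyapunov function at the fault-cleared state and compares the result with a *critical level*, the minimum of that function on the boundary of the operational constraints. The computational difficulty lies in finding this level.

The energy function is convex when all line angles are at most $\pi/2$, and [3] extends this to variable voltages. In that range the critical level is the smallest value among finitely many convex programs, one for each face of the polytope. This is used by Vu and Turitsyn [2] and, most recently, by Chertkov [4, Theorem 14]. The stability argument itself is valid on a polytope twice as large. There, Vu and Turitsyn remark that inscribing a level set is NP-hard in general, and they propose conservative lower bounds.

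Aolaritei, Lee, Vu and Turitsyn [1] pass $\pi/2$ by changing the Lyapunov function. They reverse the sign of its trigonometric part and obtain a family that is convex everywhere. This has a price: for a single machine, their matrix inequality is infeasible when the damping is light (Section V).

We ask whether the function needs to be changed at all. A certificate uses only those sublevel sets that fit inside the constraints. *Can these sets be convex, and can the largest one be found, even though the function is not convex on them?* We give three results.

- First, the inscribed sets are convex for all limits up to two fifths of the way from $\pi/2$ to the unstable angle of each line. The constant does not depend on size, topology, line weights or loading. In this range the critical level is computed by convex programming.
- Second, on the whole sector polytope, the critical level can be computed to relative accuracy $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$.
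- Third, an individual face problem is NP-hard as soon as limits beyond $\pi/2$ are allowed. The minimum of the face problems is therefore easier than the problems themselves.

The first two results hold for the energy and for the Lyapunov function family of [2]. To our knowledge, neither was previously known for general networks with limits beyond $\pi/2$.

Section II sets up the model and the problem. Section III proves convexity and derives a stability certificate. Section IV contains the two complexity results, Section V gives examples, and Section VI lists what remains open.

## II. Power system model

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest eigenvalue, and $\operatorname{sinc}t=(\sin t)/t$. The function $\operatorname{sinc}$ is decreasing and log-concave on $[0,\pi)$, and nonpositive on $[\pi,2\pi]$. In particular, $\operatorname{sinc}a\,\operatorname{sinc}b\ge\operatorname{sinc}(a+b)$ when $a,b\ge0$ and $a+b<\pi$.

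### A. Swing equation model

Consider a connected lossless network with $n$ generators, an infinite bus with angle $0$, and line set $\mathcal E$. The dynamics are

$$\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i+d_i\omega_i=P_i-\sum_j y_{ij}\sin(\theta_i-\theta_j)+\eta_i, \tag{1}$$

where $m_i,d_i>0$, every line has weight $y_{ij}>0$, and $\eta$ is a disturbance. Let $M=\operatorname{diag}(m_i)$ and $D=\operatorname{diag}(d_i)$.

The angle of line $k=(i,j)$ is $\varphi_k=\theta_i-\theta_j$. We fix an equilibrium $\theta^*$ with $|\varphi_k^*|<\pi/2$ for all $k$. The state is $x=(\vartheta,\omega)$ with $\vartheta=\theta-\theta^*$, and $z_k=\varphi_k-\varphi_k^*$ is a linear function of $x$.

As in [1], let

$$\mathcal P_1=\{x:|\varphi_k+\varphi_k^*|\le\pi\ \ \forall k\},\qquad \mathcal P_2=\{x:|\varphi_k|\le\pi/2\ \ \forall k\}.$$

The *sector polytope* $\mathcal P_1$ is $\mathcal P_2$ dilated by a factor of two about the equilibrium. For $0\le\kappa\le1$ we also define

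$$\mathcal P(\kappa)=\{x:|\varphi_k|\le\pi/2+\kappa(\pi/2-|\varphi_k^*|)\ \ \forall k\},$$

so that $\mathcal P_2=\mathcal P(0)\subseteq\mathcal P(\kappa)\subseteq\mathcal P(1)\subseteq\mathcal P_1$.

### B. Lur'e–Postnikov functions

Let $f_k(z)=\cos\varphi_k^*-\cos(\varphi_k^*+z)-z\sin\varphi_k^*$. We consider all functions

$$V(x)=\tfrac12x^TQx+\sum_kK_kf_k(z_k),\qquad Q\succeq0,\quad K_k\ge0, \tag{2}$$

for which $H=\nabla^2V(0)$ is positive definite. This is the form used in [2]. It includes the energy $\frac12\omega^TM\omega+U(\vartheta)$, where $U=\sum_ky_kf_k(z_k)$.

**Lemma 1.** *The following bounds hold.*

*i) On $\mathcal P_1$, we have $x^T\nabla V(x)\ge0$ and $V(x)\ge\frac16x^THx$.*

*ii) On $\mathcal P(2/5)$, we have $V(x)\le x^T\nabla V(x)\le3V(x)$. Consequently,*

$$t^3V(x)\le V(tx)\le tV(x),\qquad 0\le t\le1. \tag{3}$$

*Proof.* We prove the bounds term by term. They are clear for the quadratic term, so consider one line and drop its index. Changing the signs of both $z$ and $\varphi^*$ if necessary, assume $z\ge0$. With $r=\pi/2-\varphi^*\in(0,\pi)$,

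$$f''(t)=\sin(r-t),\qquad f'(t)=t\,(r-\tfrac t2)\operatorname{sinc}(r-\tfrac t2)\operatorname{sinc}\tfrac t2. \tag{4}$$

In $\mathcal P_1$ we have $z\le2r$. On $[0,2r]$, (4) gives $f'(t)\ge t(r-t/2)\operatorname{sinc}r\ge0$. Integration gives $f(z)\ge(z^2/2-z^3/(6r))\sin r\ge z^2f''(0)/6$, which proves i).

Next, $(3f-tf')'=2f'-tf''$. This is nonnegative on $[0,r]$, where $f''$ is concave and nonnegative. It is also nonnegative on $[r,2r]$, where $f''\le0\le f'$. Hence $zf'(z)\le3f(z)$.

Finally, $zf'(z)-f(z)=\int_0^ztf''(t)\,dt$ is nonnegative if $z\le r$. Otherwise $z=r+b$ with $0<b\le\frac25\min(r,\pi-r)$, and the integral equals

$$r-\sin r-\int_0^b(r+t)\sin t\,dt.$$

For $r\le\pi/2$ this is at least $0.14r^3-0.11r^3>0$. For $r>\pi/2$, its derivative in $r$ at fixed $b\le\pi/5$ is $\cos b-\cos r>0$, so the claim follows from the case $r=\pi/2$. ∎

### C. Problem formulation

The operational constraints consist of upper and lower limits on the line angles and, optionally, on the frequencies. We write them as

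$$\mathcal C=\{x:\gamma(x)\le1\},\qquad\gamma(x)=\max_{1\le j\le J}a_j^Tx,$$

and assume $\mathcal C\subseteq\mathcal P_1$. The critical level and the certified sets are

$$V^*=\min_{x\in\partial\mathcal C}V(x),\qquad\mathcal X_c=\{x\in\mathcal C:V(x)\le c\},\qquad\mathcal X=\mathcal X_{V^*}.$$

By Lemma 1, $V^*>0$ and these sets are compact. We ask:

(i) When is $\mathcal X$ convex?

(ii) When can $V^*$ be computed efficiently?

The level $V^*$ is the one used for the robustness bound in [1]. For undisturbed systems, [1] and [2] minimize only over the out-flow part of the boundary. For the energy the two levels coincide, because its minimum on an angle face is attained at $\omega=0$.

In complexity statements, the equilibrium is part of the input and determines the injections $P_i$. Angles are rational multiples of $\pi$, and the other input data are rational.

## III. Convexity of the certified set

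The idea is that a direction of nonconvexity at a point of $\mathcal X$ would let us reach an angle limit with less energy than $V^*$. We make this quantitative through an inequality that can be summed over the lines.

### A. An inequality for one line

Throughout this section, $\alpha=7/10$.

**Lemma 2.** *Let $\mathcal I=\{t:|\varphi^*+t|\le\pi/2+\frac25(\pi/2-|\varphi^*|)\}$. If $z$, $\alpha z+h$ and $\alpha z-h$ belong to $\mathcal I$, then*

$$\Phi:=f(\alpha z+h)-f(z)-\alpha hf'(z)-h^2f''(z)\le0. \tag{5}$$

*Proof.* Replacing $(\varphi^*,z,h)$ by its negative if necessary, assume $z\ge0$. Put

$$r=\pi/2-\varphi^*,\qquad\zeta=\alpha z+h,\qquad g=f''(z),\qquad s=f'(z)/z>0,$$

with $s=f''(0)$ if $z=0$. Since $\mathcal I\subseteq[-2\alpha(\pi-r),2\alpha r]$, we have

$$z\le2\alpha r,\qquad|h|\le\alpha(2r-z), \tag{6}$$

and also $|h|\le2\alpha(\pi-r+z)$. By (4),

$$\frac gs=\chi\,\frac{2(r-z)}{2r-z},\qquad\chi=\frac{\operatorname{sinc}v}{\operatorname{sinc}\frac{r-v}2\,\operatorname{sinc}\frac{r+v}2},\qquad v=|r-z|\le r. \tag{7}$$

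We need the following bounds:

$$\chi\ge1\ \text{ if }v\le r/2;\qquad\quad\chi\le\pi^2/8\ \text{ if }r\le\pi/2. \tag{8}$$

The first holds because $v\le(r+v)/2$, and this argument in fact gives $\chi\ge1$ for every $v\le r$. For the second, the denominator of $\chi$ decreases in $r$ at fixed $v$. By the Euler products for cosine and sine, its value at $r=\pi/2$ is

$$\frac8{\pi^2}\,\frac{\cos v}{1-4v^2/\pi^2}=\frac8{\pi^2}\prod_{j\ge1}\Big(1-\frac{v^2}{(j+\frac12)^2\pi^2}\Big)\ge\frac8{\pi^2}\operatorname{sinc}v.$$

We distinguish four cases. The first two use only (6).

*Case 1: $r\le\pi/2$ and $\zeta\ge0$.* Here $f'$ is concave on $[0,2r]$, so $f'(t)/t$ is nonincreasing. Therefore $f(\zeta)-f(z)\le\frac s2(\zeta^2-z^2)$, and

$$\Phi\le\tfrac s2\big[(1-2g/s)h^2-0.51z^2\big].$$

If $1-2g/s\le0$ we are done. Otherwise write $z=r(1+t)$ and $B=1.96\chi$. By (6) and (7), the bracket is at most

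$$-r^2\big[0.02+(2-B)t+(0.02+B)t^2\big].$$

Since $1\le\chi\le\pi^2/8$, we have $1.96\le B\le2.42$. The discriminant $(2-B)^2-0.08(0.02+B)$ is convex in $B$ and negative at both ends of this interval. Hence $\Phi\le0$.

*Case 2: $r\le\pi/2$ and $\zeta=-w<0$.* Now $h=-(w+\alpha z)$, and (6) gives $v=r-z>0$ and $w\le2\alpha v$. Concavity of $f'$ gives $f(z)\ge\frac12zf'(z)\ge\alpha^2zf'(z)$, so

$$\Phi\le f(-w)+\alpha wf'(z)-g(w+\alpha z)^2.$$

On $[-w,z]$ we have $f''(t)\le(r-t)\operatorname{sinc}v$, with equality at $t=z$. Integrating,

$$\begin{aligned}\frac\Phi{\operatorname{sinc}v}&\le\frac{(v+z)w^2}2+\frac{w^3}6+\alpha wz\Big(v+\frac z2\Big)-v(w+\alpha z)^2\\&=w^2\Big(\frac w6-\frac v2\Big)+z(w+\alpha z)\Big(\frac w2-\alpha v\Big)\le0.\end{aligned}$$

*Case 3: $r>\pi/2$, $h\ge0$ and $z\le r$.* Here $g\ge0$. If $\zeta\le z$, then $f(\zeta)\le f(z)$ and (5) is immediate. Otherwise Taylor's formula gives

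$$\Phi=0.3\,sz(h-z)+\int_z^\zeta(\zeta-t)f''(t)\,dt-gh^2.$$

The first term is nonpositive unless $h>z$. In that case (6) gives $z<\alpha(2r-z)$, so $g/s\ge0.3$ by (7) and $\chi\ge1$. The first term is thus always at most $gh^2/4$.

For the integral, let $p=\pi-r+z\in(0,\pi]$. For $0\le t\le\zeta-z$ we have $p+t<2\pi$, so $f''(z+t)=\sin(p+t)\le g(1+t/p)$. Since $\zeta-z\le h\le1.4p$, the integral is at most $\frac12gh^2(1+1.4/3)\le\frac34gh^2$. Hence $\Phi\le0$.

*Case 4: $r>\pi/2$, and $h<0$ or $z>r$.* Let $\varphi=\varphi^*+z$. Since $\varphi^*<0$, the condition $\alpha z+|h|\in\mathcal I$ gives

$$|h|\le\alpha(\pi-\varphi)+0.1\varphi^*\le\alpha(\pi-\varphi). \tag{9}$$

Keep $\varphi$ and $h$ fixed, and let the equilibrium angle, now called $\tau$, increase from $\varphi^*$ to $\min(0,\varphi)$. Along this path $z=\varphi-\tau\ge0$. The angle $\tau+\zeta=0.3\tau+\alpha\varphi+h$ increases and stays in $[-\alpha\pi,\alpha\pi]$. Also $h\le z$, because either $h<0$, or $\varphi>\pi/2$ and (9) applies.

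Up to a constant, $\Phi=-\cos(\tau+\zeta)+0.3(z-h)\sin\tau$. Therefore

$$\frac{d\Phi}{d\tau}=0.3\big[\sin(\tau+\zeta)-\sin\tau+(z-h)\cos\tau\big].$$

If $\zeta\ge0$, then $\sin(\tau+\zeta)\ge\sin\tau$ and the bracket is nonnegative. If $\zeta<0$, convexity of the sine on $[-\pi,0]$ bounds the bracket below by $(\zeta+z-h)\cos\tau=(1+\alpha)z\cos\tau\ge0$.

It remains to check $\Phi\le0$ at the end of the path. If $\varphi\ge0$, the path ends at $r=\pi/2$ and $z=\varphi\le\alpha\pi$. Then (9) gives (6), and Case 1 or 2 applies. If $\varphi<0$, then $h<0$ and the path ends at $z=0$. There $f''\le f''(0)$ on $[h,0]$, so $\Phi=f(h)-h^2f''(0)\le0$. ∎

### B. Convex Lyapunov function

**Theorem 1.** *If $\mathcal C\subseteq\mathcal P(2/5)$, then $\mathcal X$ is convex, and*

$$W(x)=(V^*)^{7/8}-\big(V^*-V(x)\big)^{7/8}$$

*is convex on $\mathcal X$. In particular, $\mathcal X_c$ is convex for every $c\le V^*$.*

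*Proof.* The set $\Omega=\{x\in\mathcal C:V(x)<V^*\}$ is open, and it is star-shaped by Lemma 1. Fix $x\in\Omega$ and $h\ne0$, and put

$$\Delta=V^*-V(x),\qquad p=h^T\nabla V(x),\qquad q=h^T\nabla^2V(x)h.$$

Then $h^T\nabla^2W(x)h=\frac78\Delta^{-9/8}(\Delta q+p^2/8)$. To show that this is nonnegative, we may multiply $h$ by any nonzero scalar.

Start from $\alpha x\in\Omega$ and increase $t$ until $V$ first equals $V^*$ at one of the points $\alpha x\pm th$. Before this happens, neither point can meet $\partial\mathcal C$. It must happen, since $\mathcal X$ is compact. After rescaling $h$, we may therefore assume

$$\alpha x\pm h\in\mathcal C,\qquad V(\alpha x+h)=V^*.$$

Lemma 2 now applies to every line. The quadratic term of $V$ satisfies the same inequality, since for it the left side of (5) is $-\frac12h^TQh-\frac12(1-\alpha^2)x^TQx$. Summing gives $\Delta-\alpha p\le q$. Since $\alpha^2<1/2$,

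$$\Delta q+p^2/8\ \ge\ \Delta^2-\alpha\Delta p+p^2/8\ \ge\ (\Delta-\alpha p/2)^2\ \ge\ 0.$$

Thus $W$ is convex along every segment contained in $\Omega$.

Now take $x,x'\in\Omega$, and consider the set of $t\in[0,1]$ for which the segment $[tx,tx']$ lies in $\Omega$. This set is relatively open and contains $0$. On each such segment, convexity of $W$ and (3) give $V\le\max(V(x),V(x'))<V^*$, so the set is also closed. It therefore contains $1$, and $\Omega$ is convex. By (3), $\mathcal X$ is the closure of $\Omega$, and the theorem follows by continuity. ∎

Since $W$ is an increasing function of $V$, it is nonincreasing along trajectories whenever $V$ is. For the energy with $\eta=0$, this holds for all damping coefficients.

### C. Robust stability certificate

Theorem 1 gives convexity only below the unknown level $V^*$, so an algorithm must approach that level from below. We first normalize the problem. Let

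$$\varrho^{-2}=\max_ja_j^TH^{-1}a_j,\qquad u=H^{1/2}x/\varrho,\qquad F(u)=V(x)/\varrho^2.$$

We keep the names $\mathcal C$, $\mathcal X$ and $\gamma$ in the coordinates $u$. The unit ball lies in $\mathcal C$ and touches its boundary.

**Lemma 3.** *We can write*

$$F(u)=\tfrac12\|u\|^2+\sum_k\mu_k\psi_k(v_k^Tu),\qquad\mu_k\ge0,\quad\|v_k\|\le1,\quad\sum_k\mu_kv_kv_k^T\preceq I, \tag{10}$$

*where $\psi_k(0)=\psi_k'(0)=\psi_k''(0)=0$ and $|\psi_k'''|\le\pi$. Moreover, $1/6\le V^*/\varrho^2\le(3+\pi)/6$, and $\|u\|\le5/2$ on $\mathcal X$.*

*Proof.* Let $b_k=\cos\varphi_k^*$, define $v_k$ by $z_k=\pi b_kv_k^Tu$, and set

$$\mu_k=\frac{\pi^2b_k^3K_k}{\varrho^2},\qquad\psi_k(t)=\frac{f_k(\pi b_kt)}{\pi^2b_k^3}-\frac{t^2}2.$$

The unit ball is symmetric and lies in $\mathcal P_1$. On it, therefore, $|z_k|\le\pi-2|\varphi_k^*|\le\pi b_k$, which gives $\|v_k\|\le1$. The matrix inequality restates $\sum_kK_kb_kz_k^2\le x^THx$. The bound on $\psi_k'''$ follows from $|f_k'''|\le1$.

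By (10) and Lemma 1,

$$\tfrac16\|u\|^2\le F(u)\le\tfrac12\|u\|^2+\tfrac\pi6\|u\|^3\qquad\text{on }\mathcal C. \tag{11}$$

The smallest norm on $\partial\mathcal C$ is $1$, which gives the bounds on $V^*$. On $\mathcal X$ it follows that $\|u\|^2\le3+\pi<25/4$. ∎

Define $\Gamma(c)$ through $J$ optimization problems with linear objectives:

$$\Gamma(c)=\max_j\ \max_{x\in\mathcal X_c}a_j^Tx. \tag{12}$$

**Theorem 2.** *Let $\mathcal C\subseteq\mathcal P(2/5)$, $c_0=\varrho^2/6$ and $c_{i+1}=c_i/\Gamma(c_i)$. Then*

$$0\le\log(V^*/c_i)\le2\,(2/3)^i.$$

*In particular, every problem (12) met by the iteration has a convex feasible set.*

*Proof.* Let $0<c\le V^*$, and let $x^\dagger$ minimize $V$ on $\partial\mathcal C$. By (3), $(c/V^*)x^\dagger\in\mathcal X_c$, so $\Gamma(c)\ge c/V^*$. If $x$ attains (12), then $x/\Gamma(c)\in\partial\mathcal C$, and (3) gives $c\ge\Gamma(c)^3V^*$. Hence

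$$1\le V^*\Gamma(c)/c\le(V^*/c)^{2/3}.$$

The claim follows by induction, since $1\le V^*/c_0\le3+\pi<e^2$. ∎

The number of iterations does not depend on the network. Overestimating each $\Gamma(c_i)$ by a factor of at most $1+\varepsilon$ preserves $c_i\le V^*$ and adds at most $3\varepsilon$ to the bound. By (11), each $\mathcal X_{c_i}$ lies between two balls of absolute radii, and membership is tested by evaluating $V$ and $\gamma$. Linear functions can be optimized over such convex bodies in polynomial time [5, Section 4.3]. The total time is therefore polynomial in the input length and $\log(1/\varepsilon)$.

To allow disturbances, we add the usual cross term to the energy, as in [6]. For $0<\beta\le\frac12\min_id_i/m_i$, the function

$$V=\tfrac12(\omega+\beta\vartheta)^TM(\omega+\beta\vartheta)+\tfrac\beta2\vartheta^T(D-\beta M)\vartheta+U(\vartheta) \tag{13}$$

has the form (2). Let $\sigma=\min\{\sigma_{\min}(D)/2,\ \beta\sigma_{\min}(\nabla^2U(0))/6\}$. The input-to-state argument of [1] then gives a certificate with no feasibility condition.

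**Corollary.** *Let $V$ be given by (13), let $\mathcal C\subseteq\mathcal P(2/5)$, and let $0<c<V^*$. The convex set $\mathcal X_c\subset\mathcal C$ is invariant for (1) whenever*

$$\sup_t\|\eta(t)\|<\sigma\sqrt{\frac c{2(1+\beta^2)\|H\|}}.$$

*If $\eta=0$, every trajectory starting in $\mathcal X_c$ converges to the equilibrium.*

*Proof.* Differentiating (13) and applying Lemma 1 to $U$, we obtain on $\mathcal C$

$$\dot V=-\omega^T(D-\beta M)\omega-\beta\vartheta^T\nabla U+(\omega+\beta\vartheta)^T\eta\le-\sigma\|x\|^2+\sqrt{1+\beta^2}\,\|x\|\,\|\eta\|.$$

By (11) and $\|u\|\le5/2$, we have $V\le2\|H\|\|x\|^2$ on $\mathcal X$. Thus $\dot V<0$ near the boundary of $\mathcal X_c$. If $\eta=0$, then $V$ decays exponentially. ∎

## IV. Complexity of the critical level

### A. Approximation on the whole sector polytope

For general $\mathcal C\subseteq\mathcal P_1$, the set $\mathcal X$ need not be convex. We show that fixing the active face and the angles of a bounded number of lines leaves a problem that is solved by a contraction.

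The lines are chosen by a greedy argument in the spirit of weak regularity [7] and correlation rounding [8]. What makes it applicable is Lemma 3: the minimizer over the *whole* boundary has norm at most $5/2$ on every network.

Let $G(u)=\nabla F(u)-u=\sum_k\mu_k\psi_k'(v_k^Tu)v_k$. By (10), its Jacobian $\nabla G$ vanishes at $0$ and is $\pi$-Lipschitz.

**Lemma 4.** *There is an absolute constant $N_0$ with the following property. Let $u^\dagger$ minimize $F$ on $\partial\mathcal C$, and let $a^Tu\le1$ be a constraint active at $u^\dagger$. Then there is a subspace $\mathcal W$, spanned by $a$ and at most $N_0$ of the vectors $v_k$, such that the orthogonal projector $\Pi$ onto $\mathcal W^\perp$ satisfies*

$$\Pi u^\dagger=-\Pi G(u^\dagger),\qquad\|\Pi u^\dagger\|\le0.05,\qquad\|\Pi\nabla G(u^\dagger)\Pi\|\le0.05.$$

*Proof.* Let $a^Th=0$. Then $\gamma(u^\dagger+th)=1+bt$ for small $t\ge0$, with some $b\ge0$. The points $(u^\dagger+th)/(1+bt)$ lie on $\partial\mathcal C$. Minimality and Lemma 1 give

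$$h^T\nabla F(u^\dagger)\ge b\,(u^\dagger)^T\nabla F(u^\dagger)\ge0.$$

The same holds for $-h$, so $\nabla F(u^\dagger)$ is a multiple of $a$. This proves the first identity for every $\mathcal W$ containing $a$.

Put $\nu_k=\mu_k(v_k^Tu^\dagger)^2$, so that $\sum_k\nu_k\le\|u^\dagger\|^2<7$. Let $\lambda=10^{-4}$. Start with $\mathcal W=\operatorname{span}(a)$, and consider

$$A=\sum_k\nu_k\,\Pi v_kv_k^T\Pi,\qquad\operatorname{tr}A<7.$$

If $\|A\|>\lambda$, then $\sum_k\nu_kv_k^TAv_k=\operatorname{tr}A^2>\lambda^2$, so some $k$ has $v_k^TAv_k>\lambda^2/7$. Adding this $v_k$ to $\mathcal W$ lowers $\operatorname{tr}A$ by $v_k^TAv_k/\|\Pi v_k\|^2>\lambda^2/7$. After at most $N_0=49/\lambda^2$ additions, we have $\|A\|\le\lambda$.

For a unit vector $h\in\mathcal W^\perp$, the Cauchy–Schwarz inequality now gives

$$|h^TG(u^\dagger)|\le\frac\pi2\sum_k\nu_k|v_k^Th|\le\frac\pi2\sqrt{7\lambda}<0.05,$$

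$$|h^T\nabla G(u^\dagger)h|\le\pi\sum_k\mu_k|v_k^Tu^\dagger|(v_k^Th)^2\le\pi\sqrt{h^TAh}<0.05.$$

Since $\nabla G$ is symmetric, these are the two remaining bounds. ∎

**Theorem 3.** *Given a function (2), constraints $\mathcal C\subseteq\mathcal P_1$ and $\varepsilon\in(0,1)$, one can compute a number $c$ with $(1-\varepsilon)V^*\le c\le V^*$ in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Fix $\delta\le1/200$. Enumerate the subspaces $\mathcal W$ spanned by one constraint normal and at most $N_0$ vectors $v_k$. For each of them, take a $\delta$-net of the ball of radius $5/2$ in $\mathcal W$. For each net point $w$, run

$$u_0=w,\qquad u_{i+1}=w-\Pi G(u_i)$$

for $\lceil\log_2(1/\delta)\rceil$ steps. Discard the run if an iterate has norm above $3$, or if the last iterate $u$ has $\gamma(u)<1/2$. Otherwise record $F(u/\gamma(u))$. There are $O(J|\mathcal E|^{N_0}\delta^{-N_0-1})$ runs. Every recorded value is at least $F(u^\dagger)$, because $u/\gamma(u)\in\partial\mathcal C$.

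Consider the run in which $\mathcal W$ is given by Lemma 4 and $w$ is within $\delta$ of $w^\dagger=(I-\Pi)u^\dagger$. Let $e_i=\|u_i-u^\dagger\|$, so that $e_0\le0.1$. Suppose $e_i\le0.1$, and let $T$ be the average of $\nabla G$ on the segment $[u^\dagger,u_i]$. Then

$$\|T\|\le2.6\pi<9,\qquad\|\Pi T\Pi\|\le0.05+0.1\pi<\tfrac12,$$

and

$$u_{i+1}-u^\dagger=(I-\Pi T)(w-w^\dagger)-\Pi T\Pi(u_i-u^\dagger).$$

Hence $e_{i+1}\le10\delta+e_i/2\le0.1$. By induction, the last iterate has error at most $\min(0.1,21\delta)$.

The function $\gamma$ is $1$-Lipschitz and $\gamma(u^\dagger)=1$, so this run is not discarded. Since $\nabla F$ is bounded by an absolute constant on the ball of radius $3$, the run records $F(u^\dagger)+O(\delta)$. Recall that $F(u^\dagger)\ge1/6$. Taking $\delta$ to be a small absolute multiple of $\varepsilon$, we may output $(1-\varepsilon/2)\varrho^2$ times the smallest recorded value.

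Polynomially many digits suffice. The matrix $H$ is bounded below by $\min_k\cos\varphi_k^*$ times a rational positive definite matrix of polynomial bit length. In Lemma 4, $\|a\|\ge2/5$ and each added vector has $\|\Pi v_k\|\ge\lambda/7$, so only well-conditioned spanning sets need to be tried. The recursion for $e_i$ absorbs rounding errors. ∎

**Remark.** The constant $N_0$ obtained here is far too large for practical use. Theorem 3 is a statement about complexity, and Theorem 2 is the one intended for computation.

### B. Hardness of a single face

The certificates in [1] and [4] minimize over each face separately. For the energy beyond $\pi/2$, this route is intractable, even in the range of Theorem 1.

**Theorem 4.** *Fix a rational $\kappa\in(0,1]$. For constraints with $\mathcal P_2\subseteq\mathcal C\subseteq\mathcal P(\kappa)$, it is NP-hard to approximate the minimum of the energy over one prescribed face of $\mathcal C$ within relative error $n^{-18}$.*

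*Proof.* The minimum is attained at $\omega=0$, so only $U$ matters. We reduce from computing the maximum cut size $\mathrm{MC}$ of an unweighted graph on $\{1,\dots,N\}$, which is NP-hard [9]. We may assume that $N$ is large. Put

$$\tau=\frac\pi{2N+2},\qquad\xi=\frac{\kappa\tau}4,\qquad\delta=\pi N^{-6},\qquad(b_0,b_1,b_2,b_3)=\Big(0,\frac\pi4,\frac\pi2,\frac\pi2+\xi\Big).$$

The buses are the pairs $(i,\ell)$ with $0\le i\le N+1$ and $0\le\ell\le3$. Their equilibrium angles are $b_\ell-i\tau$, and $(0,0)$ is the infinite bus. The lines are as follows.

| Type | Ends | Weight | Angle limit |
|---|---|---|---|
| stiff | $(i,\ell+1),(i,\ell)$ | $N^{40}$ | $\pi/2$ |
| anchor, $1\le i\le N$ | $(i,2),(0,0)$ and $(N+1,2),(i,0)$ | chosen below | $\pi/2+\delta$ |
| coupling, for each graph edge $i<j$ | $(j,3),(i,0)$ | $1$ | $\pi/2+2\xi$ |
| target | $(N+1,2),(0,0)$ | $1$ | $\pi/2$ |

Anchor and coupling lines have $\pi/2-|\varphi^*|\ge3\tau/4$, so $\mathcal C\subseteq\mathcal P(\kappa)$. The prescribed face is the one on which the target line has angle $\pi/2$.

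Call a state *rigid* if $\theta_{(i,\ell)}=b_\ell+t_i$ for some numbers $t_i$. The stiff lines then store no energy. On the prescribed face, $t_0=t_{N+1}=0$. The anchor angles are $\pi/2\pm t_i$, and the coupling angles are $\pi/2+\xi+t_j-t_i$. Such a state is feasible exactly when $|t_i|\le\delta$ for all $i$.

At $t=0$, the two anchor lines of index $i$ contribute to $\partial U/\partial t_i$ with opposite signs. Each contributes at least $1-\cos\tau=\Omega(N^{-2})$ in absolute value per unit weight. The coupling lines contribute $O(N)$. We can therefore compute rational anchor weights between $1$ and $O(N^3)$ for which $|\partial U/\partial t_i|\le\delta^2$ at $t=0$.

The lines that are not stiff have total weight $O(N^4)$. At $t=0$, anchor lines have $f''=0$ and coupling lines have $f''=-\sin\xi$. For feasible rigid states, Taylor's formula gives

$$U=U_0-\frac{\sin\xi}2\sum_{\text{edges }ij}(t_i-t_j)^2+O(N^4\delta^3),$$

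where $U_0=O(N^4)$ is explicit. The sum is convex in $t$, so its maximum on the cube is attained at a vertex and equals $4\delta^2\,\mathrm{MC}$. The minimum over feasible rigid states is therefore

$$U_0-2\delta^2\sin\xi\cdot\mathrm{MC}+O(N^{-14}). \tag{14}$$

A minimizer over the whole face has $U=O(N^4)$. By Lemma 1, applied line by line, each stiff line then has $|z_k|=O(N^{-18})$. Clipping the angles $\theta_{(i,0)}$, $1\le i\le N$, to $[-\delta,\delta]$ thus defines a feasible rigid state within $O(N^{-18})$ in every coordinate. Passing to this state raises $U$ by at most $O(N^{-14})$. Hence (14) is also the minimum over the face.

Finally, $2\delta^2\sin\xi=\Theta(N^{-13})$, whereas a relative error of $n^{-18}$ is an absolute error of $O(N^{-14})$. Such an approximation determines $\mathrm{MC}$. ∎

There is no conflict with Theorem 3. The hard face is reached only by pressing many other lines against their limits, and $V^*$ is the cost of reaching the first limit.

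## V. Examples

In the examples $V$ is the energy, and there are no frequency limits.

*One machine.* For an unloaded line of unit weight, $V^*$ equals $1$ on $\mathcal P_2$, about $1.588$ on $\mathcal P(2/5)$, and $2$ on $\mathcal P_1$. The exponent $7/8$ in Theorem 1 is close to the best possible. Indeed, let $b=-\cos126^\circ$. Concavity of $(V^*-V)^p$ along $\omega=0$ requires $pt^2+bt+1-p\ge0$ for all $t=\cos\varphi\in(-b,1]$, which forces $p<0.905$.

This system also shows the price of global convexity in [1]. Take $m=1$, line weight $y$, and any loading. The matrix inequality of [1] provides a nonincreasing quadratic form for $\ddot\vartheta+d\dot\vartheta+k\vartheta=0$ at both ends of the sector, $k_-\le2y/\pi$ and $k_+=y$. After scaling, these forms are $a_\pm\vartheta^2+2q\vartheta\omega+\omega^2$, and the sign of the integral term in [1] gives $a_-\ge a_+$. Their derivatives are nonpositive only if

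$$(a_\pm-qd-k_\pm)^2\le4q(d-q)k_\pm\le d^2k_\pm.$$

Thus $k_+-d\sqrt{k_+}\le k_-+d\sqrt{k_-}$, and $d\ge\sqrt{k_+}-\sqrt{k_-}>0.2\sqrt y$. The Corollary applies for every $d>0$.

*A meshed network.* Let two machines and the infinite bus form an unloaded triangle with unit weights and common limit $\bar\varphi$. A minimizer is $\theta=(\bar\varphi,\bar\varphi/2)$, so $V^*=3-\cos\bar\varphi-2\cos(\bar\varphi/2)$. Raising the limit from $90^\circ$ to $126^\circ$ raises $V^*$ from about $1.586$ to $2.680$. At the new minimizer, the second derivative of $U$ along $(1,\frac12)$ is $\cos126^\circ+\frac12\cos63^\circ<0$. The convex set $\mathcal X$ therefore extends outside the region where the Hessian of the energy is positive semidefinite.

*Failure of convexity near $\kappa=1$.* Connect two machines only to the infinite bus, with $0\le\varphi_1^*<\varphi_2^*$. Put $r_k=\pi/2-\varphi_k^*$, $y_k=1/f_k(2r_k)$ and $p_k(t)=y_kf_k(r_kt)$. Each $p_k$ increases from $0$ to $1$ on $[0,2]$ and satisfies $p_k(t)+p_k(2-t)=1$.

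For $\mathcal C=\mathcal P(1)$ we have $V^*=1$, and the states $z=(2r_1,0)$ and $z=(0,2r_2)$ with $\omega=0$ lie in $\mathcal X$. On the segment between them, $U=1+p_1(t)-p_2(t)$. The difference $p_1-p_2$ is odd about $t=1$, and it is not identically zero because $r_1\ne r_2$. So $U>1$ somewhere on the segment, and $\mathcal X$ is not convex. By continuity, the same holds for all $\kappa$ sufficiently close to $1$.

## VI. Conclusion

Angle limits beyond $\pi/2$ do not require a globally convex Lyapunov function. On every lossless network, the inscribed sublevel sets of the classical functions remain convex up to $\mathcal P(2/5)$. Their critical level can be approximated in polynomial time on the whole sector polytope, although a single face problem is NP-hard.

Several questions remain. The largest $\kappa$ for which $\mathcal X$ is always convex lies in $[2/5,1)$, and we have not determined it. We do not know whether Theorem 3 holds with a practical exponent, or with logarithmic dependence on $1/\varepsilon$. Our results also do not cover the out-flow level of functions with cross terms, or the energy of the closest unstable equilibrium.
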